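# How Many Moments Does the Bias-Corrected CD Test Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pesaran and Xie (2021) show that their bias-corrected statistic $CD^*$ is asymptotically normal in latent factor models whose errors have exponentially decaying tails. This paper finds how far that assumption can be relaxed, in terms of moments, for i.i.d. standardized errors, a known number of strong factors, and $n/T\to\kappa\in(0,\infty)$.

For the statistic in their main theorem, the critical moment is $5/2$. A finite moment of that order gives their null distribution and local power. For each $p<5/2$ there is an error law with finite variance and finite $p$-th moment under which a true null is rejected with probability tending to one. If unit-specific intercepts are removed first, the critical moment is exactly $2$.

Smoothly clipping the data at $n^{2/5}$ restores the standard normal null limit for every non-degenerate error law with mean zero. This requires mild bounds on the intercepts and factors, and the usual non-degeneracy condition for the clipped error scales. The local power of the clipped test is derived for networks of bounded degree under a tail regularity condition.

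## 1 Introduction

The CD test of Pesaran (2004, 2021) is widely used to check whether panel errors are cross-sectionally independent. Juodis and Reese (2022) showed that it over-rejects once latent factors have been estimated and removed. Pesaran and Xie (2021), henceforth PX, corrected this bias for principal component residuals. Their statistic, $CD^*$, is asymptotically standard normal under the null and has power against network alternatives of order $T^{-1/2}$.

These results assume light tails. Juodis and Reese require more than eight moments. PX require exponentially decaying tails and a bound on the largest eigenvalue of the sample covariance matrix of the errors. The natural applications, house prices and asset returns, involve data whose tails are often thought to be polynomial. The correction in $CD^*$ is of order $\sqrt T$, so even a small effect of the tails could matter.

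We first derive an expansion of $CD^*$ that holds for every error law with finite variance, under the null and under the local alternatives of PX. It contains a second bias. Dividing a skewed series by its own standard deviation gives it a small non-zero mean. That mean is common to all units and therefore looks like cross-sectional dependence. For unbalanced power tails of index $\nu\in(2,3)$, the bias is of order $T^{5/2-\nu}$. The theorem of PX thus extends to $5/2$ moments and no further.

The second bias vanishes if an intercept is fitted for each unit, as PX do in their simulations, and a finite variance then suffices. We show that this is also the limit. We construct symmetric errors with all moments of order below two for which $CD^*$ diverges, with or without intercepts. In that example the first principal component picks up a single observation and the factor stays in the residuals.

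Both barriers can be removed by changing the statistic. After the data are smoothly clipped, the null limit requires only that the errors have mean zero.

The closest work on critical moments concerns sample correlation matrices without latent factors. Heiny and Parolya (2024) study the log determinant, Li, Pan, Xie and Zhou (2024) find a critical tail index of three for linear spectral statistics, and Chen, Pan and Wang (2026) study the phase transition of the sum of squared correlations. Self-normalized sums under weak moment conditions are treated by Giné, Götze and Mason (1997) and Hall and Wang (2004). That the largest entries govern the leading eigenvalues of a heavy-tailed matrix is due to Soshnikov (2004) and Auffinger, Ben Arous and Péché (2009), and our infinite-variance example uses their device of separating large from small entries. Truncating data before estimation is also an established idea; see Fan, Wang and Zhu (2021) and Barigozzi, Cho and Maeng (2024). To our knowledge, the moment thresholds for $CD^*$ and the validity of its clipped version under infinite variance are new.

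Section 2 gives the model and Section 3 rewrites $CD^*$ in a convenient form. Section 4 derives the two thresholds, Section 5 treats the clipped test, and Section 6 concludes. The proofs are in the Appendix, followed by three auxiliary lemmas.

**Notations.** $|\cdot|$ is the Euclidean norm. $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. $\operatorname{off}(M)$ is $M$ with its diagonal set to zero, and $\mathbf 1$ is a vector of ones. The positive constants $c$ and $C$ may change from line to line. Limits are taken as $T\to\infty$ through the integers, with $n/T\to\kappa\in(0,\infty)$.

## 2 The latent factor model

For $i=1,\dots,n$ and $t=1,\dots,T$, let

$$
y_{it}=\alpha_i'd_t+\gamma_i'f_t+\sigma_ie_{it},\qquad
e_{it}=\varepsilon_{it}+\lambda\sum_{j=1}^n w_{ij}\varepsilon_{jt},\qquad \lambda=\frac{c_\lambda}{\sqrt T}. \tag{1}
$$

The vector $f_t$ contains $m_0$ latent factors and $d_t$ contains a fixed number of observed factors, possibly none. The null hypothesis is $c_\lambda=0$. Theorem 1 of PX concerns the case without $d_t$. Taking $d_t=1$ gives unit-specific intercepts.

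Let $F$, $D$ and $\Gamma$ have rows $f_t'$, $d_t'$ and $\gamma_i'$. Let $\Pi$ be the projection on the orthogonal complement of the columns of $D$.

**Assumption 1.** $F$ and $D$ are non-random, $m_0$ is fixed and known, and the eigenvalues of $T^{-1}F'\Pi F$ lie in $[c,C]$.

**Assumption 2.** The $\varepsilon_{it}$ are i.i.d. copies of a non-degenerate variable $\varepsilon$ with $E\varepsilon=0$, whose law does not depend on $n$ or $T$.

**Assumption 3.** (a) $|\gamma_i|\le C$, $n^{-1}\Gamma'\Gamma=I$ and $c\le\sigma_i\le C$. (b) $1-\theta_n:=a'a/n\ge c$, where

$$
a_i=1-\sigma_i\gamma_i'\Big(\frac1n\sum_j\gamma_j/\sigma_j\Big). \tag{2}
$$

**Assumption 4.** $W=(w_{ij})$ has zero diagonal and bounded absolute row and column sums.

**Remark 1.** Assumptions 3 and 4 are those of PX, with the normalization of the loadings used in their proofs. Random factors that are independent of the errors are covered by conditioning, provided the stated bounds hold with probability tending to one.

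## 3 Estimation of the factors and the CD* statistic

Let $Y=(y_{it})$ be the $T\times n$ data matrix, and let $\hat Q$ contain the first $m_0$ right singular vectors of $\Pi Y$. The estimated loadings are $\hat\Gamma=\sqrt n\,\hat Q$. The residual matrix is $\hat U=\Pi Y(I-\hat Q\hat Q')$, with columns $\hat u_i$.

Put $\hat\sigma_i=|\hat u_i|/\sqrt T$ and $\hat\rho_{ij}=\hat u_i'\hat u_j/(|\hat u_i||\hat u_j|)$. Define $\hat a_i$ by (2) with estimates in place of parameters, and let $\hat\theta=1-|\hat a|^2/n$. Then

$$
CD=\sqrt{\frac{2T}{n(n-1)}}\sum_{i<j}\hat\rho_{ij},\qquad
CD^*=\frac{CD+\sqrt{T/2}\,\hat\theta}{1-\hat\theta}.
$$

In each theorem below, all denominators are non-zero with probability tending to one.

PX analyze $CD$ and $\hat\theta$ separately, which requires $\hat\theta-\theta_n=o_p(T^{-1/2})$. We avoid that requirement by using an exact identity.

**Proposition 1.** *Let $\hat r_i=1/|\hat u_i|$, $\hat v=(I-\hat Q\hat Q')\hat r$ and $c_n=\sqrt{n/(n-1)}$. Then $\hat a_i=\hat v_i|\hat u_i|$ and*

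$$
CD^*=\sqrt{\frac T2}\;\frac{c_n\hat N+(c_n-1)(|\hat a|^2-n)}{|\hat a|^2},\qquad
\hat N:=|\hat U\hat r|^2-|\hat a|^2=\sum_{i\ne j}\hat a_i\hat a_j\hat\rho_{ij}. \tag{3}
$$

So $CD^*$ is essentially a weighted CD statistic. The diagonal terms, which are the most exposed to extreme observations, cancel exactly.

## 4 Moment thresholds for the CD* test

### 4.1 Errors with finite variance

Let $P_{D,F}$ be the projection on the columns of $(D,F)$. With the convention $0/0=0$, define

$$
\mu_T=E\left[\frac{\sum_t\varepsilon_{1t}}{(\sum_t\varepsilon_{1t}^2)^{1/2}}\right],\qquad
\varpi_T=\frac{\mathbf 1'(I-P_{D,F})\mathbf 1}{T},
$$

$$
b_T=\frac{\varpi_T\,n\,\mu_T^2}{\sqrt{2T}\,(1-\theta_n)},\qquad
\phi_n=\sqrt2\,c_\lambda\frac{a'Wa}{a'a}.
$$

Here $\phi_n$ is the non-centrality parameter of PX. Without observed factors, $\varpi_T\to1$ whenever the sample mean of $f_t$ tends to zero. With an intercept, $\varpi_T=0$.

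**Theorem 1.** *Suppose Assumptions 1–4 hold and $E\varepsilon^2=1$. Then*

$$
CD^*=Z_n+\phi_n+\{1+o_p(1)\}\,b_T+o_p(1),\qquad Z_n\to_d\mathcal N(0,1).
$$

The proof is in Section A.2. The case $m_0=0$ is allowed and gives the same expansion for the original CD statistic.

The size of $\mu_T$ depends on the tails.

**Proposition 2.** *Let $E\varepsilon=0$ and $E\varepsilon^2=1$.*

*(a) Suppose that for some $\nu\in(2,3)$ and $c_+,c_-\ge0$,*

$$
x^\nu P(\varepsilon>x)\to c_+,\qquad x^\nu P(\varepsilon<-x)\to c_-\qquad(x\to\infty). \tag{4}
$$

*Then $T^{\nu/2-1}\mu_T\to-(c_+-c_-)J_\nu$, where*

$$
J_\nu=\nu\int_0^\infty u^{-\nu}\{1-(1+u^2)^{-1/2}\}\,du\in(0,\infty).
$$

*(b) Suppose $x^{5/2}P(\varepsilon<-x)\to0$. Then $T^{1/4}\mu_T\to0$ if and only if $x^{5/2}P(\varepsilon>x)\to0$.*

We can now say when the conclusion of PX holds, namely

$$
CD^*-\phi_n\to_d\mathcal N(0,1). \tag{5}
$$

**Theorem 2.** *Suppose Assumptions 1–4 hold and $E\varepsilon^2=1$.*

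*(a) The limit (5) holds if $x^{5/2}P(|\varepsilon|>x)\to0$, and in particular if $E|\varepsilon|^{5/2}<\infty$. It also holds if $\varepsilon$ is symmetric, or if $d_t$ includes an intercept.*

*(b) Suppose $\liminf\varpi_T>0$. Then (5) holds if and only if $T^{1/4}\mu_T\to0$. If $x^{5/2}P(\varepsilon<-x)\to0$, this is equivalent to $x^{5/2}P(\varepsilon>x)\to0$.*

*(c) Suppose $\liminf\varpi_T>0$ and (4) holds with $c_+\ne c_-$. Then*

$$
b_T\sim\frac{\kappa\,\varpi_T\,(c_+-c_-)^2J_\nu^2}{\sqrt2\,(1-\theta_n)}\;T^{5/2-\nu}.
$$

*In particular, if $\nu<5/2$, then $CD^*\to_p\infty$ under the null.*

**Remark 2.** Given $p<5/2$, take a standardized Pareto law with index between $\max(p,2)$ and $5/2$. It has a finite $p$-th moment, and part (c) shows that the rejection probability under the null tends to one. At index exactly $5/2$ we have $J_{5/2}\approx3.09$, and the null distribution is shifted by about $0.92\,\kappa\varpi_T/(1-\theta_n)$.

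**Remark 3.** An intercept helps because the skewness is constant over time. Suppose the errors are $s_t\varepsilon_{it}$ for fixed signs $s_t$, and $d_t=1$. Multiplying period $t$ by $s_t$ leaves the statistic unchanged and restores model (1), with $d_t=s_t$. Theorem 1 then applies with $\varpi_T=s'(I-P_{\mathbf 1,F})s/T$. If this quantity stays away from zero, the threshold is again $5/2$.

### 4.2 Errors with infinite variance

By Theorem 2(a), two moments suffice when there is an intercept or the errors are symmetric. No smaller moment suffices, even when both conditions hold.

**Theorem 3.** *Let $c_\lambda=0$, $m_0=1$, $\alpha_i=0$, $\sigma_i=1$ and $c\le\gamma_i\le C$. Let $f_t\in\{-1,1\}$ with $T^{-1}\sum_tf_t\to0$. Let the errors be i.i.d. and symmetric, with*

$$
P(|\varepsilon|>x)=\frac{1+\log x}{x^2},\qquad x\ge1 .
$$

*Then $E|\varepsilon|^p<\infty$ for every $0<p<2$, and $CD^*\to_p\infty$, both without observed factors and with $d_t=1$.*

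Loadings that alternate between two distinct positive values, suitably normalized, satisfy Assumption 3. The only hypothesis of Theorem 1 that then fails is the finite variance.

## 5 A clipped CD* test

Let $K=n^{2/5}$ and $\psi(x)=K\chi(x/K)$, where $\chi$ is odd and

$$
\chi(x)=\begin{cases}x,&0\le x\le1,\\ x-(x-1)^2/2,&1\le x\le2,\\ 3/2,&x\ge2.\end{cases}
$$

Let $CD^c$ be the statistic $CD^*$ computed from $\psi(y_{it})$, with $d_t=1$. Put $\tilde\sigma_i^2=\operatorname{Var}\psi(\sigma_i\varepsilon)$, and define $\tilde a_i$ by (2) with $\tilde\sigma_i$ in place of $\sigma_i$.

**Assumption 5.** (a) $d_t=1$, $|\alpha_i|\le C$, $T^{-1}\sum_t|f_t|^4\le C$ and $\max_t|f_t|\le CT^{1/10}$. (b) $\tilde a'\tilde a/n\ge c$.

The bounds on $f_t$ hold with probability tending to one under the factor assumptions of PX. Part (b) reduces to Assumption 3(b) if the variance is finite or the $\sigma_i$ are equal.

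The next assumption is used only for local power.

**Assumption 6.** Each row and column of $W$ has at most $C$ non-zero entries, and

$$
\lim_{L\to\infty}\limsup_{x\to\infty}\frac{x\,E[|\varepsilon|1\{|\varepsilon|>Lx\}]}{E\min(\varepsilon^2,x^2)}=0. \tag{6}
$$

Condition (6) holds if the variance is finite. By Karamata's theorem, it also holds if $P(|\varepsilon|>x)$ is regularly varying with tail index above one.

**Theorem 4.** *Suppose Assumptions 1, 2, 3(a) and 5 hold.*

*(a) Under the null, $CD^c\to_d\mathcal N(0,1)$.*

*(b) If Assumptions 4 and 6 also hold, then for any fixed $c_\lambda$ we have $CD^c-\tilde\phi_n\to_d\mathcal N(0,1)$, where*

$$
\tilde\phi_n=\frac{\sqrt2\,c_\lambda}{\tilde a'\tilde a}\sum_{i,j}\tilde a_i\tilde a_jw_{ij}\,
\frac{\sigma_iE[\varepsilon\,\psi(\sigma_j\varepsilon)]}{\tilde\sigma_i\tilde\sigma_j}.
$$

**Remark 4.** If $E\varepsilon^2=1$, dominated convergence gives $\tilde\phi_n-\phi_n\to0$, so clipping costs no local power. If the $\sigma_i$ are equal, then $|\tilde\phi_n|\ge|\phi_n|$ even when the variance is infinite, because $x\psi(x)\ge\psi(x)^2$. If $E|\varepsilon|^5<\infty$, then with probability tending to one no observation is clipped and $CD^c=CD^*$.

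## 6 Concluding remarks

The exponential tail assumption of PX can be weakened to $5/2$ moments for the statistic in their main theorem, and to two moments when intercepts are fitted. Neither exponent can be lowered. For the clipped statistic, a zero mean is enough for the null limit under Assumption 5.

The results are asymptotic, and we have not studied finite-sample accuracy or the choice of a scale constant in $K$. We do not treat unit-specific regressors or serially dependent errors. Theorem 3 settles the moment exponent, but it does not classify the infinite-variance laws for which the unclipped test remains valid.

## Appendix

### A.1 Proof of Proposition 1

Since $\hat\Gamma=\sqrt n\hat Q$, definition (2) gives $\hat a_i=1-|\hat u_i|(\hat Q\hat Q'\hat r)_i=\hat v_i|\hat u_i|$. Since $\hat U\hat Q=0$,

$$
\hat U\hat r=\hat U\hat v=\sum_i\hat a_i\hat u_i/|\hat u_i| ,
$$

which gives the second expression for $\hat N$. Finally, $\sum_{i\ne j}\hat\rho_{ij}=|\hat U\hat r|^2-n$, so $CD=c_n\sqrt{T/2}\,(|\hat U\hat r|^2-n)/n$. Substituting this into $CD^*$ gives (3). ∎

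### A.2 Proof of Theorem 1

We verify the conditions of Lemma S.1 with $s=1$ and evaluate the resulting expression.

Write $\Pi F\Gamma'=A\Lambda B'$ with $B=\Gamma/\sqrt n$ and $A'A=I$, and let $\bar A$ be as in that lemma. Let $\mathcal E$ be the $T\times n$ matrix of the $\varepsilon_{it}$, with columns $\varepsilon_i$. Put

$$
\Sigma=\operatorname{diag}(\sigma_i),\quad U=\mathcal E(I+\lambda W')\Sigma,\quad G_0=\operatorname{off}(\mathcal E'\mathcal E),\quad \Delta=\operatorname{diag}(|\varepsilon_i|^2).
$$

Assumption 4 gives $\|W\|\le C$.

**Step 1: consequences of a finite variance.** Let $\varepsilon^L$ be $\varepsilon1\{|\varepsilon|\le L\}$ minus its mean. Then $\eta_L^2=E(\varepsilon-\varepsilon^L)^2\to0$ as $L\to\infty$. Define $\mathcal E^L$ and $G_0^L$ from these variables.

For fixed $L$, Lemma S.2 gives $\|\mathcal E^L\|=O_p(\sqrt n)$, and hence $\|G_0^L\|=O_p(n)$. Also,

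$$
E\|\mathcal E-\mathcal E^L\|_F^2\le Cn^2\eta_L^2,\qquad E\|G_0-G_0^L\|_F^2\le Cn^3\eta_L^2 .
$$

Therefore

$$
\|\mathcal E\|=o_p(n),\qquad\|G_0\|=o_p(n^{3/2}),\qquad \sum_i|\varepsilon_i|^4\le\|\mathcal E\|^2\|\mathcal E\|_F^2=o_p(n^4). \tag{A.1}
$$

For a non-random unit vector $y$, the variable $y'\varepsilon_i^L$ has a bounded fourth moment and is within $\eta_L$ of $y'\varepsilon_i$ in $L^2$. So the variables $(y'\varepsilon_i)^2$ are uniformly integrable over $y$ and $T$. In particular, $\max_i|\bar A'\varepsilon_i|=o_p(\sqrt n)$.

Hoeffding's inequality for truncated squares gives $P(|\varepsilon_i|^2<T/2)\le Ce^{-cT}$.

Put

$$
Z_n=\frac{a'G_0a}{\sqrt{2T}\,a'a}.
$$

With $\varepsilon^L$ in place of $\varepsilon$, this is $T^{-1/2}$ times a sum over $t$ of i.i.d. centered terms with bounded fourth moments, and its variance tends to $(\operatorname{Var}\varepsilon^L)^2$. The $L^2$ error of the replacement is at most $C\eta_L$. Lyapunov's theorem, followed by $L\to\infty$, gives $Z_n\to_d\mathcal N(0,1)$.

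**Step 2: the weights.** Define

$$
\ell_i=\frac1{\max(|\varepsilon_i|,\sqrt T/2)},\quad g_i=\ell_i-E\ell_i,\quad \bar\omega=(E\ell_1)\,a,\quad\omega=\bar\omega+g,\quad v=\Sigma^{-1}\omega .
$$

Then $\sqrt TE\ell_1\to1$. The variable $\sqrt Tg_i$ is bounded and tends to zero in probability. Hence $\max_i|\omega_i|\le C/\sqrt n$ and $|g|=o_p(1)$.

Let $\rho_i=g_i\varepsilon_i$. The uniform integrability in Step 1 gives

$$
\|E\rho_i\rho_i'\|=o(1/T). \tag{A.2}
$$

By exchangeability over $t$, the mean $m=E\rho_i=E(\ell_i\varepsilon_i)$ equals $(\mu_T/T)\mathbf 1$, up to an exponentially small error. By (A.2), $|m|^2=o(1/T)$.

Since $\varepsilon_i$ is independent of the other columns,

$$
E(G_0g)_i^2=E\Big|\sum_{j\ne i}\rho_j\Big|^2\le nE|\rho_1|^2+n^2|m|^2=o(n).
$$

This and direct second-moment calculations give

$$
|G_0g|=o_p(n),\quad|G_0\bar\omega|=O_p(n),\quad|\mathcal E\omega|=O_p(\sqrt n),\quad\bar A'\mathcal E\omega=n\bar A'm+O_p(1). \tag{A.3}
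$$

Now expand $\omega'G_0\omega=\sum_{i\ne j}(\bar\omega_i\varepsilon_i+\rho_i)'(\bar\omega_j\varepsilon_j+\rho_j)$, writing $\rho_i=m+(\rho_i-m)$. By (A.2), the centered double sums that contain some $\rho_j-m$ have variance at most $Cn^2T\cdot T^{-1}\cdot o(T^{-1})=o(n)$. The sum that is linear in $m$ has variance at most $Cn^3|m|^2/T=o(n)$. Thus

$$
\omega'G_0\omega=\bar\omega'G_0\bar\omega+n^2|m|^2+o_p(\sqrt n). \tag{A.4}
$$

We also claim that

$$
|A'\mathcal E\Sigma^2G_0\bar\omega|=o_p(n^{3/2}). \tag{A.5}
$$

For a column $y$ of $A$, put $\xi_i=\sigma_i^2y'\varepsilon_i$ and $\xi_i^L=\xi_i1\{|\xi_i|\le L\}$. By uniform integrability and Cauchy–Schwarz, $n^{-3/2}E|(\xi-\xi^L)'G_0\bar\omega|$ tends to zero as $L\to\infty$, uniformly in $T$. Next,

$$
(\xi^L)'G_0\bar\omega=\sum_{i\ne j}\bar\omega_j(\xi_i^L\varepsilon_i)'\varepsilon_j,\qquad |E\xi_i^L\varepsilon_i|\le C,\qquad E|\xi_i^L\varepsilon_i|^2\le L^2T .
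$$

Splitting $\xi_i^L\varepsilon_i$ into its mean and its centered part shows that this sum has second moment $O(n^2)$ for fixed $L$. This proves (A.5).

**Step 3: the network terms.** Let

$$
\mathcal R=(I+\lambda W)\mathcal E'\mathcal E(I+\lambda W')-\mathcal E'\mathcal E,
$$

so that $G=\operatorname{off}(U'U)=\Sigma\{G_0+\operatorname{off}(\mathcal R)\}\Sigma$. By (A.1), $\|\mathcal R\|=o_p(n^{3/2})$.

With $\beta_i=\sum_jw_{ij}\varepsilon_j$, we have $\mathcal R_{ii}=2\lambda\varepsilon_i'\beta_i+\lambda^2|\beta_i|^2$. Since $w_{ii}=0$, $E(\varepsilon_i'\beta_i)^2\le CT$. As in (A.1), $\sum_i|\beta_i|^4=o_p(n^4)$. Hence

$$
\sum_i\mathcal R_{ii}^2=o_p(n^2). \tag{A.6}
$$

The entries of $\omega$ and $W'\omega$ are at most $C/\sqrt n$ in absolute value. By (A.1), $G_0+\Delta$ maps each of these vectors to one of norm $o_p(n^{3/2})$. Together with (A.6), this gives

$$
|\operatorname{off}(\mathcal R)\omega|=o_p(n). \tag{A.7}
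$$

Next,

$$
\omega'\mathcal R\omega=2\lambda\omega'W\Delta\omega+2\lambda\omega'WG_0\omega+\lambda^2\omega'W(G_0+\Delta)W'\omega .
$$

We take the three terms in turn.

- The $L^1$ law of large numbers gives $\sum_j\big||\varepsilon_j|^2-T\big|=o_p(n^2)$. So $\omega'W\Delta\omega=T\omega'W\omega+o_p(n)=a'Wa+o_p(n)$.
- By (A.3) and $|g|=o_p(1)$, we have $\omega'WG_0\omega=\bar\omega'WG_0\bar\omega+o_p(n)$. The variable $\bar\omega'WG_0\bar\omega$ has second moment $O(T)$.
- The last term is at most $C\lambda^2(\|G_0\|+\|\mathcal E\|_F^2/n)=o_p(\sqrt n)$.

By (A.6), $\sum_i\omega_i^2\mathcal R_{ii}=o_p(\sqrt n)$. Therefore

$$
\omega'\operatorname{off}(\mathcal R)\omega=2\lambda a'Wa+o_p(\sqrt n). \tag{A.8}
$$

**Step 4: the conditions of Lemma S.1.** We have

$$
|u_i|^2=\sigma_i^2(|\varepsilon_i|^2+\mathcal R_{ii}),\qquad Uv=\mathcal E\omega+\lambda\mathcal EW'\omega .
$$

Second moments give $\|\bar A'\mathcal E\|+\|UB\|=O_p(\sqrt n)$ and $\|A'UB\|=O_p(1)$. Conditions (i) and (iii) now follow from Step 1, (A.3) and (A.6). In particular,

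$$
\bar A'Uv=n\bar A'm+O_p(1),\qquad n|m|=o(\sqrt n).
$$

For (ii), the lower bound on $|\varepsilon_i|$ and (A.6) give $|r-\Sigma^{-1}\ell|^2=o_p(1/n)$. Since $a=\Sigma(I-BB')\Sigma^{-1}\mathbf 1$,

$$
v-(I-BB')\Sigma^{-1}\ell=BB'\Sigma^{-1}g ,
$$

whose expected squared norm is at most $CEg_1^2=o(1/n)$.

For (iv), we have $\|G\|=o_p(n^{3/2})$ by (A.1) and Step 3. By (A.3) and (A.7), $Gv=\Sigma G_0\bar\omega+o_p(n)$ in norm. The last requirement then follows from (A.5).

**Step 5: conclusion.** Lemma S.1, (A.4) and (A.8) give

$$
\hat N=(E\ell_1)^2a'G_0a+2\lambda a'Wa+n^2\big(|m|^2-|\bar A'm|^2\big)+o_p(\sqrt n).
$$

The third term equals $n^2\mu_T^2\varpi_T/T+o(1)$. Also $\sum_iv_i^2|u_i|^2=a'a+o_p(n)$, so $|\hat a|^2=\{1+o_p(1)\}a'a$. Substitution into (3) completes the proof. ∎

### A.3 Proofs of Proposition 2 and Theorem 2

Let $k(u)=u\{1-(1+u^2)^{-1/2}\}$. This function is odd and increasing, and $k'(u)\le C\min(1,u^2)$. For $x>0$,

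$$
\frac{\varepsilon}{\sqrt{\varepsilon^2+x}}=\frac{\varepsilon}{\sqrt x}-k\Big(\frac{\varepsilon}{\sqrt x}\Big).
$$

Let $V=\sum_{t\ge2}\varepsilon_{1t}^2$, so that $P(V<T/2)\le Ce^{-cT}$. By exchangeability, conditioning on $V$ and using $E\varepsilon=0$,

$$
\mu_T=-T\,E\big[\{H_+(V)-H_-(V)\}1\{V\ge T/2\}\big]+O(Te^{-cT}),
$$

where

$$
H_\pm(x)=\int_0^\infty k'(u)P(\pm\varepsilon>u\sqrt x)\,du .
$$

Under (4), dominated convergence and integration by parts give

$$
x^{\nu/2}H_\pm(x)\to c_\pm\int_0^\infty k'(u)u^{-\nu}du=c_\pm J_\nu .
$$

Since $V/T\to_p1$, bounded convergence proves part (a).

In part (b), the same argument with $\nu=5/2$ shows that $H_-$ contributes $o(T^{-1/4})$. So does $H_+$ if $x^{5/2}P(\varepsilon>x)\to0$. Conversely, on the event $T/2\le V\le2T$ we have $H_+(V)\ge k(1)P(\varepsilon>\sqrt{2T})$. Thus $T^{1/4}\mu_T\to0$ forces $T^{5/4}P(\varepsilon>\sqrt{2T})\to0$. By monotonicity, $x^{5/2}P(\varepsilon>x)\to0$. This proves Proposition 2.

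The sequence $b_T$ is non-random and non-negative, so Theorem 1 shows that (5) holds if and only if $b_T\to0$. Moreover, $b_T$ lies between two constant multiples of $\varpi_T\sqrt T\mu_T^2$. Symmetry gives $\mu_T=0$ and an intercept gives $\varpi_T=0$. The remaining assertions of Theorem 2 follow from Proposition 2, with $\nu=5/2$ and $c_\pm=0$ for part (a). ∎

### A.4 Proof of Theorem 3

All inequalities in this proof hold with probability tending to one. We write $x\lesssim y$, or $y\gtrsim x$, for $|x|\le y(\log n)^C$. Let $f=\Pi F$ and $\gamma=(\gamma_i)$. Then $|f|^2\sim T$, and every entry of $f$ is $\pm1+o(1)$.

**Step 1: the largest error.** Let the error of largest absolute value be $M$, occurring in period $\tau$ and unit $\iota$. Let $M_2$ be the second largest absolute value. Since

$$
nT\,P\big(|\varepsilon|>x\sqrt{nT\log n}\big)\to x^{-2},
$$

the pair $(|M|,M_2)/\sqrt{nT\log n}$ converges in law to the two largest points of a Poisson process with a continuous intensity. Hence

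$$
n(\log n)^{1/4}\le|M|-M_2\le|M|\le n\log n .
$$

Let $\mathcal E^\circ$ be $\mathcal E$ with the entry $M$ set to zero. No row or column has two entries exceeding $n^{4/5}$ in absolute value, because the probability of that event is $O(n^{-1/5}\log^2n)$. The remaining entries form a matrix of norm $\lesssim n^{4/5}$, by Lemma S.2. Thus $\|\mathcal E^\circ\|\le M_2+o(n)$.

Given $(\tau,\iota,M)$, the other entries are independent and symmetric, with variance at most $C\log^2n$. Let $\mathbf e_\tau$ and $\mathbf e_\iota$ be coordinate vectors. For an $n$-vector $x$, let $x_-$ be $x$ with entry $\iota$ set to zero. Markov's inequality gives

$$
\|\mathcal E^\circ\|_F,\ |\mathcal E^\circ\gamma_-|,\ |f'\mathcal E^\circ|\lesssim n,\qquad
|\mathbf e_\tau'\mathcal E^\circ|,\ |\mathcal E^\circ\mathbf e_\iota|,\ \mathbf e_\tau'\mathcal E^\circ\gamma_-,\ f'\mathcal E^\circ\mathbf e_\iota\lesssim\sqrt n. \tag{A.9}
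$$

**Step 2: the first principal component.** Write

$$
\Pi Y=M\Pi\mathbf e_\tau\mathbf e_\iota'+Y^\circ,\qquad Y^\circ=f\gamma'+\Pi\mathcal E^\circ .
$$

Put $p_0=\Pi\mathbf e_\tau/|\Pi\mathbf e_\tau|$, so that $|p_0-\mathbf e_\tau|\le C/\sqrt n$. By (A.9), $|Y^\circ\mathbf e_\iota|+|p_0'Y^\circ|\lesssim\sqrt n$.

Let $\hat s$ be the largest singular value of $\Pi Y$, with left and right singular vectors $p$ and $q$. Then $\hat s\ge|M|-o(n)$ and $\|Y^\circ\|\le M_2+O(n)$, so $\hat s-\|Y^\circ\|\ge n$.

With $p_\perp=(I-p_0p_0')p$, the singular vector equations give

$$
\hat s|q_-|\le|p_0'Y^\circ|+\|Y^\circ\||p_\perp|,\qquad
\hat s|p_\perp|\le|Y^\circ\mathbf e_\iota|+\|Y^\circ\||q_-| .
$$

Adding these inequalities and choosing the sign of $p$, we obtain

$$
|q_-|+|p-\mathbf e_\tau|\lesssim n^{-1/2},\qquad\hat s=|M|\{1+o(1)\}.
$$

**Step 3: the factor remains in the residuals.** Let $y_j$ be column $j$ of $Y$. The quantity $|(I-p_0p_0')\Pi y_j|^2$ is at least the sum of squared deviations of $\{y_{jt}:t\ne\tau\}$ from their mean. Pairing the periods and applying Hoeffding's inequality shows that this exceeds $cT$ simultaneously for all $j$ and $\tau$.

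For $j\ne\iota$ we also have $p_0'y_j\lesssim\sqrt n$. Since $\hat u_j=(I-pp')\Pi y_j$ and $|p-p_0|\lesssim n^{-1/2}$, it follows that $\min_{j\ne\iota}|\hat u_j|\ge c\sqrt n$.

Using $\hat u_j=\Pi y_j-\hat sq_jp$ and $f'p\lesssim1$, we get

$$
f'\hat u_j=|f|^2\gamma_j+\zeta_j\quad(j\ne\iota),\qquad\sum_{j\ne\iota}\zeta_j^2\lesssim n^2. \tag{A.10}
$$

By convexity, $\sum_{j\ne\iota}\hat r_j\ge(n-1)^{3/2}/\|Y\|_F\gtrsim\sqrt n$. Since $\gamma_j\ge c$, (A.10) gives

$$
f'\sum_{j\ne\iota}\hat r_j\hat u_j\gtrsim n^{3/2}.
$$

The omitted term $\hat r_\iota\hat u_\iota$ is a unit vector, so $|\hat U\hat r|^2\gtrsim n^2$.

**Step 4: the correction is too small.** We first show that $|\gamma'q_-|\ge n^{-1/4}$. Suppose not. Then

$$
\hat sf'p=Mq_\iota f'\mathbf e_\tau+|f|^2\gamma'q+f'\mathcal E^\circ q=\pm|M|\{1+o(1)\},
$$

so $|f'p|=1+o(1)$. But $\hat s\gamma'q_-=(p'f)|\gamma_-|^2+p'\mathcal E^\circ\gamma_-$, and the last term is $\lesssim\sqrt n$. This gives $|\gamma'q_-|\ge c/\log n$, a contradiction.

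Since $\hat Uq=0$, (A.10) yields

$$
q_\iota f'\hat u_\iota=-|f|^2\gamma'q_--\sum_{j\ne\iota}\zeta_jq_j .
$$

The last sum is $\lesssim\sqrt n$, so $|\hat u_\iota|\ge cn^{1/4}$. Therefore $|q'\hat r|\le1$.

Again by $\hat Uq=0$, we have $\sum_iq_i^2|\hat u_i|^2\le2|q_-|^2\|Y\|^2\lesssim n$. Since $\hat a_i=1-|\hat u_i|q_i(q'\hat r)$, this gives $|\hat a|^2\lesssim n$. Step 3 and (3) now imply $CD^*\gtrsim n^{3/2}$. ∎

### A.5 Proof of Theorem 4

We prove both parts together, taking $W=0$ in part (a). Call two distinct units *adjacent* if their errors $e_{it}$ depend on a common $\varepsilon_{jt}$. This graph has bounded degree, and it is empty in part (a). The units can therefore be split into a bounded number of classes with mutually independent errors within each class.

**Step 1: the clipped model.** Let $s^2=1+E\min(\varepsilon^2,K^2)$. Since $E|\varepsilon|<\infty$, we have $s^2=o(K)$. Since $E\psi(\sigma_i\varepsilon)\to0$ uniformly in $i$, we have $cs\le\tilde\sigma_i\le Cs$. Also,

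$$
\pi:=\max_iP(|\sigma_ie_{it}|>K/2)\le Cs^2/K^2,\qquad\pi=o(1/K).
$$

Put $m_{it}=\alpha_i+\gamma_i'f_t$, so that $|m_{it}|\le Cn^{1/10}$. Consider four $T\times n$ matrices, obtained by centering the following variables and dividing by $s$:

$$
X:\ \psi(m_{it}+\sigma_ie_{it}),\qquad X^\flat:\ \psi(\sigma_ie_{it}),\qquad X^\dagger:\ \psi(m_{it}+\sigma_i\varepsilon_{it}),\qquad X^\circ:\ \psi(\sigma_i\varepsilon_{it}).
$$

Their entries are $x_{it},x_{it}^\flat,\dots$ and their columns are $x_i,x_i^\flat,\dots$. All entries have variance at most $C$ and absolute value at most $CK/s$.

For $|m|\le K/2$, the difference $\psi(m+x)-\psi(x)-m$ is bounded by $|m|$ and vanishes when $|x|\le K/2$. Hence

$$
E(x_{it}-x_{it}^\flat)^2+E(x_{it}^\dagger-x_{it}^\circ)^2\le Cn^{-3/5}. \tag{A.11}
$$

On $|m|\le K/2$, the derivative of $m\mapsto E\psi(m+\sigma_ie_{it})$ lies in $[1-\pi,1]$ and has Lipschitz constant at most $\pi/K$. A Taylor expansion at zero gives

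$$
\Pi\psi(Y)/s=\Pi F\tilde\Gamma'/s+\Pi(X+R).
$$

Here $\tilde\gamma_i=\{1+O(\pi)\}\gamma_i$, the matrix $R$ is non-random, and

$$
\|R\|_F\le\frac{Cn\pi}{Ks}\le\frac{Cn\sqrt\pi}{K^2}=o(1).
$$

The statistic is scale invariant. We will apply Lemma S.1 with $U=X+R$ and with $B$ an orthonormal basis for the columns of $\tilde\Gamma$.

**Step 2: adjacent units.** This step is needed only when $c_\lambda\ne0$. Splitting expectations at $|\varepsilon|=LK$ and using (6) gives

$$
E\{|\varepsilon|\min(|\varepsilon|,K)\}=O(s^2),\qquad E\min(\lambda^2\varepsilon^2,K^2)=o(|\lambda|s^2).
$$

Let $\Xi_{it}=\psi(m_{it}+\sigma_ie_{it})-\psi(m_{it}+\sigma_i\varepsilon_{it})$. Then

$$
|\Xi_{it}|\le C\sum_{j:w_{ij}\ne0}\min(|\lambda\varepsilon_{jt}|,K),\qquad s|x_{jt}^\dagger|\le C+C\min(|\varepsilon_{jt}|,K).
$$

It follows that

$$
E(x_{it}-x_{it}^\dagger)^2=o(|\lambda|),\qquad E|(x_{it}-x_{it}^\dagger)x_{jt}^\dagger|=O(|\lambda|),\qquad E|x_i'x_j|=O(\sqrt n)\quad(i\ne j). \tag{A.12}
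$$

Let $V=m_{it}+\sigma_i(e_{it}-\lambda w_{ij}\varepsilon_{jt})$, which is independent of $\varepsilon_{jt}$. Then

$$
E(\Xi_{it}x_{jt}^\dagger)=E\big[\{\psi(V+\sigma_i\lambda w_{ij}\varepsilon_{jt})-\psi(V)\}x_{jt}^\dagger\big].
$$

The expression in braces is bounded by $C|\lambda\varepsilon_{jt}|$. It equals $\sigma_i\lambda w_{ij}\varepsilon_{jt}$ unless $|V|>3K/4$ or $|\varepsilon_{jt}|>cK/|\lambda|$. The first event has probability $o(1)$ and is independent of $\varepsilon_{jt}$. The second is controlled by (6). Each contributes $o(|\lambda|s)$.

Also, $sE(\varepsilon_{jt}x_{jt}^\dagger)=\tau_j+o(s^2)$, where $\tau_j=E[\varepsilon\psi(\sigma_j\varepsilon)]$. Hence, uniformly in $i\ne j$ and $t$,

$$
E(x_{it}x_{jt})=\lambda s^{-2}(w_{ij}\sigma_i\tau_j+w_{ji}\sigma_j\tau_i)+o(|\lambda|). \tag{A.13}
$$

**Step 3: the conditions of Lemma S.1.** Lemma S.2, applied to each class of units, gives $\|X\|=O_p(\sqrt n)$.

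Put $\eta=n^{-1/11}/s$. Bernstein's inequality, applied class by class for rows, shows that outside an event of probability $O(\exp(-n^c))$:

- every squared row or column norm of $X$ is within $\eta n$ of its mean;
- $\max_i|\bar A'x_i|^2\le\eta n$.

By (A.11) and (A.12), $E|x_i|^2/T=\tilde\sigma_i^2/s^2+o(1)$ uniformly. For a sufficiently small constant $c_0>0$, define

$$
\ell_i=\frac1{\max(|\Pi x_i|,c_0\sqrt T)},\qquad g=\ell-E\ell,\qquad\bar v=(I-BB')E\ell,\qquad v=\bar v+g .
$$

Outside the exceptional event, $\max_i|g_i|\le C\eta/\sqrt n$. All these variables are polynomially bounded, so that event is negligible in expectations. Uniformly in $i$,

$$
\sqrt T\,\bar v_i=s\tilde a_i/\tilde\sigma_i+o(1). \tag{A.14}
$$

Conditions (i) and (iii) follow from these bounds and from $\|A'XB\|+|\bar A'X\bar v|=O_p(1)$.

For (ii), let $R_i$ be column $i$ of $R$. Outside the exceptional event,

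$$
|r_i-\ell_i|\le C|R_i|/n+C|\bar A'x_i|^2/n^{3/2},
$$

so $|r-\ell|^2=o_p(1/n)$. Bounded degree gives $E|B'g|^2=o(1/n)$. This proves (ii).

For (iv), $\|G\|=O_p(n)$ gives the first two requirements. In the third, we may replace $U$ by $X$ and $v$ by $\bar v$, because $\|R\|=o(1)$ and $|g|=o_p(1/s)$. Let $x^t$ be row $t$ of $X$, written as a column. Let $\Delta_r$ and $\Delta_c$ be the diagonal matrices of squared row and column norms. For a column $y$ of $A$,

$$
y'X\operatorname{off}(X'X)\bar v=y'\Delta_rX\bar v-y'X\Delta_c\bar v+\sum_{t\ne u}y_t(x^t)'h_u,\qquad h_u=x^u(x^u)'\bar v .
$$

Replacing $\Delta_r$ and $\Delta_c$ by their means costs $O_p(\eta n^{3/2})=o_p(n^{3/2}/s)$. The resulting linear forms are $O_p(n)$.

In the last sum, the rows are independent with bounded covariance norm, $|Eh_u|\le C$, and $E|h_u|^2\le Cn$. Splitting $h_u$ into its mean and its centered part gives a second moment of order $n^2$. Thus (iv) holds.

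**Step 4: the limit.** Let $z_i=v_i\Pi x_i$ and $z_i^\circ=\bar v_i\Pi x_i^\circ$. We first bound $Ez_i=E(\ell_i\Pi x_i)$.

Define $\ell_i^\flat$ from $x_i^\flat$ in the same way as $\ell_i$. The entries of $x_i^\flat$ are i.i.d. and $\Pi\mathbf 1=0$, so $E(\ell_i^\flat\Pi x_i^\flat)=0$. Also $|\ell_i-\ell_i^\flat|\le C|x_i-x_i^\flat|/n$. For any unit vector $y$, (A.11) gives

$$
|y'Ez_i|\le E|\ell_iy'\Pi(x_i-x_i^\flat)|+E|(\ell_i-\ell_i^\flat)y'\Pi x_i^\flat|\le Cn^{-4/5}. \tag{A.15}
$$

The covariance matrices of $z_i$ and $z_i^\circ$ have norm $O(1/n)$. By (A.11), (A.12) and the bound on $g_i$, the second-moment matrix of $z_i-z_i^\circ$ has norm $o(1/n)$. Rosenthal's inequality bounds the eighth moments of $|z_i|$ and $|z_i^\circ|$, so interpolation gives $E|z_i-z_i^\circ|^4=o(1)$.

By Lemma S.3 and (A.15), $A'Xv=A'\sum_iz_i=O_p(n^{1/5})$. Since $\|R\|=o(1)$ and $\sum_iv_i^2|(I-\Pi)x_i|^2=O_p(1)$, Lemma S.1 yields

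$$
\hat N=N+o_p(\sqrt n),\qquad N=\sum_{i\ne j}z_i'z_j,\qquad|\hat a|^2=\tilde a'\tilde a+o_p(n).
$$

Let $N^\circ=\sum_{i\ne j}(z_i^\circ)'z_j^\circ$, which has mean zero. Center the $z_i$ and apply both parts of Lemma S.3, using (A.15) for the linear terms. This gives $\operatorname{Var}(N-N^\circ)=o(n)$.

Non-adjacent pairs contribute $O(n^{2/5})$ to $EN$, by (A.15). For each of the $O(n)$ adjacent pairs, (A.12) and the bound on $g$ give

$$
Ez_i'z_j=\bar v_i\bar v_jE(x_i'x_j)+o(n^{-1/2}).
$$

By (A.13) and (A.14), $\sqrt{T/2}\,EN/\tilde a'\tilde a=\tilde\phi_n+o(1)$.

Finally, $N^\circ=\sum_tq_t+O_p(1)$, where the variables $q_t=\sum_{i\ne j}\bar v_i\bar v_jx_{it}^\circ x_{jt}^\circ$ are i.i.d. and centered. Their variance is $2(\tilde a'\tilde a/T)^2\{1+o(1)\}$. Since $|\bar v_ix_{it}^\circ|\le Cn^{-1/10}$, Rosenthal's inequality gives $Eq_t^4\le C$. Lyapunov's theorem shows that

$$
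\sqrt{T/2}\,N^\circ/\tilde a'\tilde a\to_d\mathcal N(0,1),
$$

and (3) completes the proof. ∎

## Supplement: statement and proofs of the lemmas

The first lemma removes the effect of estimating the factors. It uses no independence assumption.

**Lemma S.1.** *Let $s\ge1$ with $s^2=o(\sqrt n)$. Suppose principal components are computed from $\tilde Y=A\Lambda B'+\Pi U$, where:*

- *$A$ and $B$ have $m_0$ orthonormal columns, and $\Pi A=A$;*
- *the rows $B_i'$ of $B$ have norm at most $C/\sqrt n$;*
- *the singular values of $\Lambda$ lie in $[cn/s,Cn/s]$.*

*Let $D_0$ be an orthonormal basis for the columns of $D$, and let $\bar A=(A,D_0)$. Let $u_i$ be the columns of $U$, $r_i=1/|u_i|$ and $G=\operatorname{off}(U'U)$. Let $v$ be a random vector with $\max_i|v_i|=O_p(n^{-1/2})$. Assume:*

*(i) $\|U\|=o_p(n/s^2)$, $\ \|\bar A'U\|+\|UB\|+|Uv|=O_p(\sqrt n)$, $\ \max_i|\bar A'u_i|=o_p(\sqrt n)$ and $\max_ir_i=O_p(n^{-1/2})$;*

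*(ii) $|v-(I-BB')r|=o_p(n^{-1/2})$;*

*(iii) $\|A'UB\|+|\bar A'Uv|=o_p(\sqrt n/s)$;*

*(iv) $\|G\|=o_p(n^{3/2}/s^2)$, $\ |Gv|=O_p(n)$ and $|A'UGv|=o_p(n^{3/2}/s)$.*

*Then*

$$
\hat N=v'Gv-|\bar A'Uv|^2+o_p(\sqrt n),\qquad|\hat a|=\Big(\sum_iv_i^2|u_i|^2\Big)^{1/2}+o_p(\sqrt n).
$$

**Proof.** *Singular vectors.* Let $\hat A$ and $\hat S$ contain the leading left singular vectors and singular values of $\tilde Y$. Weyl's inequality gives $\|\hat S^{-1}\|=O_p(s/n)$. Put $Q_\perp=(I-BB')\hat Q$ and $A_\perp=(I-AA')\hat A$. Then

$$
Q_\perp=(I-BB')U'\hat A\hat S^{-1},\qquad A_\perp=(I-AA')\Pi U\hat Q\hat S^{-1}.
$$

Each of $\|Q_\perp\|$ and $\|A_\perp\|$ is therefore at most $O_p(s/\sqrt n)$ plus $o_p(1)$ times the other. So both are $O_p(s/\sqrt n)$. Substituting $\hat A=AA'\hat A+A_\perp$ and using (i) and (iii),

$$
Q_\perp=U'AH+o_p(n^{-1/2}),\qquad H=A'\hat A\hat S^{-1}=O_p(s/n). \tag{S.1}
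$$

*Residual norms.* Let $L=(I-\hat A\hat A')A\Lambda$, so that $\|L\|=O_p(\sqrt n)$. Then

$$
\delta_i:=|\hat u_i|^2-|u_i|^2=-\big(|D_0'u_i|^2+|\hat A'u_i|^2\big)+2u_i'LB_i+|LB_i|^2 .
$$

Since $\|U'A_\perp\|=o_p(\sqrt n)$, the bracketed terms have sum $O_p(n)$ and maximum $o_p(n)$. Also,

$$
\sum_i(u_i'LB_i)^2\le Cn^{-1}\|U\|^2\|L\|^2=o_p(n^2),\qquad\max_i|LB_i|=O_p(1).
$$

Hence $\sum_i\delta_i^2=o_p(n^2)$. It follows that

$$
\max_i|\delta_i|=o_p(n),\qquad\sum_i|\delta_i|=o_p(n^{3/2}),\qquad|\hat r-r|=o_p(n^{-1/2}). \tag{S.2}
$$

*Weights.* Write $\hat Q=BO+Q_\perp$ with $O=B'\hat Q$. Then $\|OO'-I\|=\|Q_\perp\|^2=o_p(n^{-1/2})$, and

$$
\hat Q\hat Q'r=BOO'B'r+BOQ_\perp'r+Q_\perp\hat Q'r .
$$

By (ii), (iii) and (S.1), $Q_\perp'r=H'A'Uv+o_p(n^{-1/2})=o_p(n^{-1/2})$. Thus, with $h=H\hat Q'r=O_p(s/n)$,

$$
\hat v=v-U'Ah+o_p(n^{-1/2}),\qquad|\hat v-v|=O_p(s/\sqrt n). \tag{S.3}
$$

*The statistic.* We have $\hat U\hat r=\tilde Y\hat v=Az+(I-\bar A\bar A')U\hat v$ for some vector $z$. This vector is orthogonal to $\hat A$, and $|U\hat v|=O_p(\sqrt n)$. Hence $|z|=O_p(\|A_\perp\|\sqrt n)=O_p(s)$, and

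$$
\hat N=\hat v'G\hat v-|\bar A'U\hat v|^2-\sum_i\hat v_i^2\delta_i+O_p(s^2).
$$

By (S.2) and (S.3),

$$
\sum_i\hat v_i^2|\delta_i|\le2\max_iv_i^2\sum_i|\delta_i|+2|\hat v-v|^2\max_i|\delta_i|=o_p(\sqrt n).
$$

By (S.3) and (iv), $\hat v'G\hat v=v'Gv+o_p(\sqrt n)$. Since $|\bar A'U(\hat v-v)|=O_p(s)$, condition (iii) gives $|\bar A'U\hat v|^2=|\bar A'Uv|^2+o_p(\sqrt n)$. This proves the first claim.

The second follows from $|\hat a|^2=\sum_i\hat v_i^2(|u_i|^2+\delta_i)$ and $\sum_i(\hat v_i-v_i)^2|u_i|^2\le\|U\|^2|\hat v-v|^2=o_p(n)$. ∎

**Lemma S.2** (Bandeira and van Handel, 2016). *If a $T\times n$ matrix $X$ has independent centered entries with variances at most $\sigma^2$ and absolute values at most $b$, then, for a universal constant $C$,*

$$
E\|X\|\le C\big\{\sigma\sqrt{n+T}+b\sqrt{\log(n+T)}\big\}.
$$

This follows from their Corollary 3.12 and Remark 3.13, applied to the symmetric dilation of $X$.

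**Lemma S.3.** *Let $(\xi_i,\zeta_i)$, $i\le n$, be pairs of centered random vectors in $\mathbb R^T$. Suppose there is a graph of bounded degree such that families indexed by disjoint sets with no edge between them are independent. If $\|\operatorname{Cov}\xi_i\|\le V_1$ and $\|\operatorname{Cov}\zeta_i\|\le V_2$, then for non-random vectors $y_i$,*

$$
\operatorname{Var}\sum_iy_i'\xi_i\le CV_1\sum_i|y_i|^2,\qquad
\operatorname{Var}\sum_{i\ne j}\xi_i'\zeta_j\le C\Big\{n^2TV_1V_2+n\max_{i,j}E|\xi_i|^2|\zeta_j|^2\Big\}.
$$

**Proof.** The first bound follows from Cauchy–Schwarz and bounded degree.

For the second, consider $\operatorname{Cov}(\xi_i'\zeta_j,\xi_k'\zeta_l)$. Link two of the four indices if they are equal or adjacent. The covariance vanishes if some index is linked to no other, or if the connected components are $\{i,j\}$ and $\{k,l\}$.

There are $O(n^2)$ other configurations with two components of size two. In each, the covariance is the trace of a product of two cross-covariance matrices, and so is at most $TV_1V_2$ in absolute value. There are $O(n)$ connected configurations, and Cauchy–Schwarz bounds each by the displayed maximum. ∎
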